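# When do all the Kakwani indices agree? Three regimes for weighted mean losses in a panel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fall in poverty is often called robust when it is seen for every value of the parameter of an index. We find how likely this is for the Kakwani class of Weighted Mean Loss or Gain (WMLG) statistics when nothing has changed, that is, in a panel of size $n$ with exchangeable incomes at two dates. The answer depends on the index $a$ of the lower tail of the income distribution. For $a<2$, a functional weak law holds uniformly over all powers $k\ge1$, and the probability has a positive limit. For a quadratic tail, it is $(\log n)^{-\beta+o(1)}$ with an explicit $\beta$. For $a>2$, it is $n^{-\theta+o(1)}$, where $\theta<3/8$ is a Gaussian persistence exponent. The Shorrocks class has no such transition.

*Keywords.* Empirical process, poverty index, panel data, tail copula, persistence exponent.

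## 1. Introduction and motivation

Suppose that the same $n$ households are surveyed at two dates, and that we wish to report that poverty has fallen. The report rests on an index giving extra weight to the more deprived, and the amount of extra weight is a matter of judgement. The usual remedy, in the spirit of Atkinson [1], is to let it vary and to call the conclusion robust if it never changes. We ask how often this happens by chance.

Let $Y(t)$ be the income and $Z(t)$ the poverty line at date $t$. Put $X=Y(t_0)/Z(t_0)$ and $X'=Y(t_1)/Z(t_1)$, and let $(X_i,X_i')$, $i\le n$, be independent copies of $(X,X')$. Write
$$N(y)=\#\{i:X_i\le y\},\qquad Q=N(1),$$
and let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics. The Kakwani statistic [10] of real power $k\ge1$ is
$$J_{k,n}=\frac{Q}{n\sum_{j\le Q}j^k}\sum_{j\le Q}(Q-j+1)^k(1-X_{j,n}),$$
with $J_{k,n}=0$ if $Q=0$. Primes denote the same quantities at the second date.

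Lo, Sall and Mergane [12] study the weak laws of these statistics and of their variation between two dates, for a fixed power. They call for a theory uniform in the weight. In their Senegalese application they observe that every index they computed has decreased. This leads us to the probability
$$p_n=\mathbb P\big(J_{k,n}\ge J'_{k,n}\ \text{ for all }k\ge1\big)$$
when the population has not changed.

Two effects compete. The index of power $k$ looks mainly at the poorest $n/k$ households, so each new scale of $k$ gives a new chance of disagreement. But all the indices share the factor $Q/n$. If $\mathbb P(X\le y)$ behaves like $y^a$ near zero, the two fluctuations have sizes $n^{-1/2}k^{1/2-1/a}$ and $n^{-1/2}$.

Asymptotic normality for fixed $k$ is in Lo [11], and weak laws uniform over classes of weights are in Seck and Lo [14]. To our knowledge, $p_n$ has not been studied. The closest question is whether two independent random points of a simplex are ordered by majorization. Cunden, Facchi, Florio and Gramegna [3] showed that the probability tends to zero, by reducing it to a persistence problem. The passage to a stationary Gaussian process on a logarithmic scale comes from the work of Dembo, Poonen, Shao and Zeitouni [5] on random polynomials, extended in [4] and [8]. Those papers concern linear forms in independent coefficients. Here the two samples are dependent and the weights are random. The random normalization is what produces the three regimes.

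We use two pairs of hypotheses. The letter N refers to the null situation.

- **(HN1)** $(X,X')$ and $(X',X)$ have the same law. The common distribution function $G$ is continuous and strictly increasing on $[0,1]$, with $G(0)=0$ and $g:=G(1)<1$.
- **(HN2)** $\mathbb P(X\le y<X')>0$ for $0<y\le1$.

The letter T refers to the lower tail.

- **(HT1)** For some $a\in(0,\infty)$ and all $x>0$, $G(zx)/G(z)\to x^a$ as $z\downarrow0$.
- **(HT2)** For all $u,v>0$, $\epsilon^{-1}\mathbb P(G(X)\le\epsilon u,\,G(X')\le\epsilon v)\to\Lambda(u,v)$ as $\epsilon\downarrow0$, and $\Lambda(1,1)<1$.

Exchangeability holds whenever $Y/Z$ is stationary and time-reversible. The gamma, Weibull, Dagum and Singh–Maddala laws satisfy (HT1). The tail copula $\Lambda$ vanishes for independent surveys and for nondegenerate Gaussian copulas.

## 2. Our results

Put $S=N-N'$, $N_-=N\wedge N'$ and $N_+=N\vee N'$. For $Q\ge1$, let
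$$w_k(j)=\Big(1-\frac{j-1}{Q}\Big)_+^k,\qquad \lambda_k=\frac{Q}{\sum_jw_k(j)},\qquad \omega_k(y)=\Big(1-\frac{G(y)}g\Big)_+^k .$$
Let $\bar w_k(y)$ be the mean of $w_k(j)$ over $N_-(y)<j\le N_+(y)$, or $w_k(N(y)+1)$ if $S(y)=0$. Finally, set
$$\chi(k)=k(k+1)\int_0^1u(1-u)^{k-1}\big(1-G^{-1}(gu)\big)\,du .$$
This is a mean under the Beta$(2,k)$ law. It increases continuously from $\chi(1)>0$ to $\chi(\infty)=1$.

We begin with a representation that separates the two effects for all powers at once.

**Theorem 1.** *Assume (HN1). If $Q,Q'\ge1$, then*
$$n(J_{k,n}-J'_{k,n})=\chi_{k,n}S(1)+\lambda_k\int_0^1S(y)\bar w_k(y)\,dy,\tag{2.1}$$
*where*
$$\frac{k+1}{1+(k+1)/Q}\le\lambda_k\le\min(Q,k+1).\tag{2.2}$$
*Moreover, $\sup_{k\ge1}|\chi_{k,n}-\chi(k)|\to0$ along every sequence of samples for which $N/n$ and $N'/n$ tend to $G$ uniformly on $[0,1]$.*

*Proof.* For real $q\in[1,n]$, put $u_j=(j-1)/q$. Let $\langle\cdot\rangle$ be the average over $j$ with weights proportional to $(1-u_j)_+^k$. Comparison with an integral gives
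$$\max\Big(1,\frac q{k+1}\Big)\le\sum_j(1-u_j)_+^k\le1+\frac q{k+1},\tag{2.3}$$
and (2.2) follows.

Set $\Psi(q)=q\langle1-x\rangle$ with $x_j=X'_{j,n}\wedge1$, so that $\Psi(Q')=nJ'_{k,n}$. Since $(1-X_{j,n})_+=\int_0^11\{N(y)\ge j\}\,dy$, we have
$$nJ_{k,n}-\Psi(Q)=\lambda_k\int_0^1S\bar w_k\,dy.$$
Thus (2.1) holds with $\chi_{k,n}$ the mean of $\Psi'$ between $Q'$ and $Q$. If $Q=Q'$, we take $\chi_{k,n}=\chi(k)$.

With $\ell_j=ku_j/(1-u_j)$, we have almost everywhere
$$\Psi'(q)=1-\langle x\rangle-\langle x\ell\rangle+\langle x\rangle\langle\ell\rangle .$$
Along our sequence, $q/n\to g$ and $x_j-G^{-1}(gu_j)\to0$ uniformly over $u_j<1$. For bounded $k$, Riemann sums give $\langle\ell\rangle\to1$ and $\Psi'(q)-\chi(k)\to0$, uniformly.

For large $k$, note that $ku(1-u)^{k-1}$ is unimodal, is at most $1$, and has integral $1/(k+1)$. So (2.3) gives $\langle\ell\rangle\le2$. Splitting the averages at $u_j=\delta$, we obtain
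$$|\Psi'(q)-1|\le5G^{-1}(g\delta)+o(1)+Ck^2(1-\delta)^{k-1}.$$
This is small if we first take $\delta$ small and then $k$ large. ∎

We now define the limits. Put
$$V(y,y')=\mathbb P(X\le y\wedge y',\ X'>y\vee y'),\qquad\tau^2=V(1,1).$$
Then $S$ has covariance $2nV$. Let $\mathbb B$ and $\mathbb W$ be centered Gaussian processes with covariances $V(y,y')$ and $u\wedge v-\Lambda(u,v)$. Both covariances are nonnegative. The increments have variances at most $|G(y)-G(y')|$ and $|u-v|$, so we take continuous versions.

Since $\Lambda$ is homogeneous of degree one, the process
$$\zeta(t)=e^{t/2}\int_0^\infty\mathbb W(e^{-t}x^a)\,e^{-x^a}dx$$
is stationary. It is continuous, and its covariance satisfies $r(0)>0$ and $0\le r(t)\le Ce^{-|t|/2}$. By Slepian's inequality [15], $\log\mathbb P(\min_{[0,T]}\zeta>0)$ is superadditive in $T$. Hence the *persistence exponent*
$$\theta(a,\Lambda)=-\lim_{T\to\infty}\frac1T\log\mathbb P\Big(\min_{[0,T]}\zeta>0\Big)$$
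exists. Here is our main result.

**Theorem 2.** *Assume (HN1) and (HN2).*

*(i) Suppose that $\int_0^1G(y)^{-1/2}dy<\infty$, which holds under (HT1) when $a<2$. Then $\sqrt{n/2}\,(J_{k,n}-J'_{k,n})$ converges weakly in $\ell^\infty([1,\infty))$ to*
$$\mathbb G(k)=\chi(k)\mathbb B(1)+(k+1)\int_0^1\mathbb B(y)\omega_k(y)\,dy,$$
*and $p_n\to\mathbb P(\inf_k\mathbb G(k)>0)\in(0,1/2]$.*

*(ii) Suppose that $G(y)\sim\kappa y^2$ as $y\downarrow0$, with $\kappa>0$, and that (HT2) holds. Then*
$$p_n=(\log n)^{-\beta+o(1)},\qquad\beta=\frac{g^2}{2\kappa\tau^2}\int_1^\infty\frac{1-\Lambda(1,v)}{\sqrt v\,(1+v)^2}\,dv .$$

*(iii) Suppose that (HT1) holds with $a>2$, and that (HT2) holds. Then*
$$p_n=n^{-\theta(a,\Lambda)+o(1)},\qquad 0<\theta(a,\Lambda)\le\frac3{16}\Big(1+\frac2a\Big).$$
*If $\Lambda=0$, then $\theta(a,0)\le3/16$.*

For example, two independent surveys with $G(y)=gy^2$ on $[0,1]$ give $\beta=(\pi-2)/(8(1-g))$.

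### 2.1. Tools

The lemmas below are proved in the Appendix. Lemma 1 needs only (HN1), and the others use all four hypotheses. The letters $c,C$ denote positive constants independent of $n$ and $k$. We set $S(y)=0$ for $y>1$.

Let $\underline X_i$ and $\overline X_i$ be the minimum and maximum of $X_i,X_i'$. Let $\mathcal G$ be the $\sigma$-field generated by these unordered pairs. Let $\varepsilon_i$ be the sign of $X_i'-X_i$, with ties decided by a fair coin. By exchangeability, the $\varepsilon_i$ are independent fair signs under the conditional law $\mathbb P_{\mathcal G}$, and
$$S(y)=\sum_i\varepsilon_i1\{\underline X_i\le y<\overline X_i\}.$$
The conditional covariance is $V_n(y,y')=\#\{i:\underline X_i\le y\wedge y',\ \overline X_i>y\vee y'\}$.

Call an event *increasing* if it is preserved when $S$ is increased pointwise. Such an event is increasing in the signs. Harris's inequality [9] therefore gives
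$$\mathbb P_{\mathcal G}\Big(\bigcap_lF_l\Big)\ge\prod_l\mathbb P_{\mathcal G}(F_l)\quad\text{for increasing events }F_l.\tag{2.4}$$

Put $\phi(m)=\sqrt m\log m$. Let $\Omega(K)$ be the event that, for all $0\le y\le y'\le1$, each of
$$|N(y')-nG(y')|,\qquad|N'(y')-nG(y')|,\qquad|V_n(y,y')-2nV(y,y')|$$
is at most $\phi(K\vee nG(y'))$. Let $\Omega_0(K)\in\mathcal G$ be the larger event in which the first two bounds are replaced by $|N+N'-2nG|\le2\phi(K\vee nG)$. Both events increase with $K$.

**Lemma 1.** *There is $K_0$ such that $\mathbb P(\Omega(K)^c)\le e^{-c\log^2K}$ for $K_0\le K\le ng$.*

We take $K_0$ so large that $\phi(m)/m$ is decreasing and at most $1/2$ for $m\ge K_0$. On $\Omega(K)$ we then have $nG/2\le N_-\le N_+\le2nG$ wherever $nG\ge K$. On $\Omega_0(K)$ we have $N+N'\le3(K\vee nG)$.

**Lemma 2.** *Take any sequence of pairs $(n,z)$ with $z\le1$ and $m=nG(z)\to\infty$, and any values of the unordered pairs in $\Omega_0(m)$. Under $\mathbb P_{\mathcal G}$, $S/\sqrt{2n}$ converges weakly to $\mathbb B$ for the uniform norm on $[0,1]$. If $z\to0$, then $S(zx)/\sqrt{2m}$ converges weakly to $\mathbb W(x^a)$ for the norm $\sup_{x\ge0}|f(x)|/(1+x)^{2a}$.*

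**Lemma 3.** *There are constants $K_1\ge K_0$ and $C_1$ with the following properties. We have $\mathbb P(\Omega_0(K_1))\ge1/2$. On $\Omega_0(K_1)$, for $K_1\le K\le ng/K_1$, each of the increasing events*
$$F^-(K)=\{S\ge0\text{ where }nG\le K,\text{ and }S\ge\sqrt{nG}\text{ where }K_1\le nG\le K\},$$
$$F^+(K)=\{S\ge\sqrt{nG}\text{ where }g/K\le G\le g\}$$
*has conditional probability at least $K^{-C_1}$.*

To the power $k$ we attach the income $z_k=G^{-1}(g/k)$, the rank $m_k=ng/k$, and
$$A_k=\frac1{z_k\sqrt{2m_k}}\int_0^1S\omega_k\,dy,\qquad\bar A_k=\frac1{z_k\sqrt{2m_k}}\int_0^1S\bar w_k\,dy .$$
With $s_k=z_k\sqrt{gk}=k^{1/2-1/a+o(1)}$, formula (2.1) reads
$$\sqrt{n/2}\,(J_{k,n}-J'_{k,n})=\chi_{k,n}\frac{S(1)}{\sqrt{2n}}+\frac{\lambda_k}k\,s_k\bar A_k.\tag{2.5}$$

Potter's bounds [2, Theorem 1.5.6] give, for $z\le1$ and $zx\le1$,
$$G(zx)\le C(1+x)^{2a}G(z),\qquad G(zx)\ge c\,x^{a/2}G(z)\quad\text{if }x\ge1.\tag{2.6}$$
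Hence $\omega_k(z_kx)\le Ce^{-cx^{a/2}}$. Also $\omega_k(z_kx)\to e^{-x^a}$ as $k\to\infty$.

**Lemma 4.** *On $\Omega(K)$, with $K_0\le K\le ng$, we have $\bar w_k\le e^{-kG/(4g)}$ wherever $nG\ge K$, and $|\bar A_k-A_k|\le Cm_k^{-1/3}$ whenever $m_k\ge K$.*

**Lemma 5.** *Fix $\epsilon\in(0,1/2)$. Let $k_1<\dots<k_d$ lie in $[n^\epsilon,n^{1-\epsilon}]$, with $d=O(\log n)$. Let $\Sigma$ be the covariance matrix of $A=(A_{k_j})_j$, and let $A^*$ be centered Gaussian with covariance $\Sigma$. Then, uniformly in $i\le j$,*
$$0\le\Sigma_{ij}\le C\sqrt{k_i/k_j},\qquad\Sigma_{ij}-r(\log(k_j/k_i))\to0 .$$
*Let $f(v)=\exp(-\sum_j\psi(v_j))$, where $\psi\ge0$ has its first three derivatives bounded independently of $n$. Then $\mathbb Ef(A)\le2\,\mathbb Ef(A^*)$ for large $n$.*

The last lemma says that the persistence exponent is stable. Continuity of such exponents in the level and under sampling is known [4, 6]. We need a version that also allows a few exceptional points.

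**Lemma 6.** *Let $0<\eta<\theta=\theta(a,\Lambda)$. There are $h,\delta,b>0$ such that, for all large integers $T$,*
$$\mathbb E\exp\big(-b\,\#\{j:0\le jh<T,\ \zeta(jh)\le-\delta\}\big)\le e^{-(\theta-\eta)T}.$$

## 3. The Kakwani case

We prove Theorem 2. The bounds on $\theta$, and the identity $\beta=g^2r(0)/(\kappa\tau^2)$ for $a=2$, are proved in Section 5.

### 3.1. The subcritical regime

By Donsker's theorem, $S/\sqrt{2n}$ converges weakly to $\mathbb B$. Fix $z\in(0,1)$. By the Glivenko–Cantelli theorem and (2.2),
$$\sup_{k\ge1}\ \sup_{z\le y\le1}|\lambda_k\bar w_k(y)-(k+1)\omega_k(y)|\to0\quad\text{almost surely}.$$
Indeed, the convergence is uniform for bounded $k$, and both terms are exponentially small for large $k$.

It remains to control $[0,z]$. We have
$$\lambda_k\bar w_k\le\min(Q,2k)\,e^{-kN_-/Q}\le\frac{2Q}{1+N_-}.$$
On $\Omega(K)$ we have $1+N_-\ge nG/K$, so $\lambda_k\bar w_k\le2K/G$ for all $k$. Likewise $(k+1)\omega_k\le1/G$. For a large fixed $K$, the event $\Omega(K)$ has probability close to one. Both $\mathbb E|S|/\sqrt{2n}$ and $\mathbb E|\mathbb B|$ are at most $\sqrt G$, and $\int_0^zG^{-1/2}dy\to0$ as $z\to0$.

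So the contributions of $[0,z]$ are uniformly small in probability, and Theorem 1 gives the weak law. Dominated convergence shows that $\mathbb G$ is continuous on $[1,\infty]$, with $\mathbb G(\infty)=\mathbb B(1)$.

Write $\mathbb G(k)=b(k)\mathbb B(1)+\mathbb G_0(k)$, with $\mathbb G_0$ independent of $\mathbb B(1)$. Since $V\ge0$, we have $b(k)\ge\chi(1)>0$. Given $\mathbb G_0$, the minimum of $\mathbb G$ is therefore a strictly increasing, unbounded function of $\mathbb B(1)$. It has no atom, and it is positive with positive probability. This probability is at most $\mathbb P(\mathbb B(1)>0)=1/2$. Part (i) follows. ∎

### 3.2. The supercritical regime

We first record a bound for very large powers. Let $k\ge ng/K$. On $\Omega(K)\cap F^-(K^2)$, the function $S$ can be negative only where $nG>K^2$. There $|S|\le2nG$, so Lemma 4 and $\lambda_k\le n$ give
$$\lambda_k\int_0^1S\bar w_k\,dy\ge-R_n,\qquad R_n=2n\int_0^11\{nG>K^2\}\,nG\,e^{-nG/(4K)}\,dy.\tag{3.1}$$

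Now let $a>2$. Fix $\epsilon\in(0,1/10)$ and put $K=n^\epsilon$. By Lemma 1, $\mathbb P(\Omega(K)^c)$ is smaller than every power of $n$.

*Lower bound.* Choose $L$ large and then $\delta>0$ small, so that
$$q:=\tfrac12\mathbb P\Big(\min_{[0,L]}\zeta>\delta\Big)\ge e^{-(\theta+\epsilon)L}.$$
Take any sequence $k\in[K,ng/K]$ and any values of the unordered pairs in $\Omega_0(K_1)$. Uniformly for $t\in[0,L]$, we have $z_k/z_{ke^t}\to e^{t/a}$ and $\omega_{ke^t}(z_kx)\to\exp(-e^tx^a)$. By Lemma 2 and (2.6), $(A_{ke^t})_{t\in[0,L]}$ converges weakly to $\zeta$ under $\mathbb P_{\mathcal G}$.

The sequences were arbitrary. So for large $n$, each of the increasing events $\{\min_{t\in[0,L]}A_{ke^t}>\delta\}$, $K\le k\le ng/K$, has conditional probability at least $q$ on $\Omega_0(K_1)$.

Cover $[K,ng/K]$ by at most $1+(\log n)/L$ blocks $[k,ke^L]$. Let $F$ be the intersection of the corresponding events with $F^-(K^2)$ and $F^+(K^2)$. By (2.4) and Lemma 3,
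$$\mathbb P(F)\ge\tfrac12n^{-4C_1\epsilon}q^{1+(\log n)/L}\ge c\,n^{-\theta-(4C_1+1)\epsilon}.$$

We claim that $J_{k,n}>J'_{k,n}$ for all $k$ on $F\cap\Omega(K)$, when $n$ is large. On this event $S(1)\ge\sqrt{ng}$ and $\chi_{k,n}\ge\chi(1)/2$. There are three ranges.

- If $K\le k\le ng/K$, then $\bar A_k>0$ by Lemma 4.
- If $k\ge ng/K$, then $R_n\le2n^2e^{-K/4}\to0$, and the first term of (2.1) dominates.
- If $k\le K$, then on $[z_K/2,z_K]$ we have $S\ge c\sqrt{n/K}$ and $\bar w_k\ge(1-4/K)^K\ge c$. Negative values of $S$ occur only where $G<g/K^2$. That interval is shorter than $z_K$, and on it $|S|\le2\sqrt n(\log n)/K$. Since $\sqrt K/\log n\to\infty$, we get $\int S\bar w_k>0$.

This proves the claim. Letting $\epsilon\to0$ gives $p_n\ge n^{-\theta-o(1)}$.

*Upper bound.* Take $\eta,h,\delta,b$ as in Lemma 6. Put $T=\lfloor(1-3\epsilon)\log n\rfloor$ and $k_j=Ke^{jh}$ for $0\le jh<T$.

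On $\Omega(K)$ we have $|S(1)|\le2\sqrt n\log n$ and $\lambda_{k_j}/k_j\to1$. Since $a>2$, the $s_{k_j}$ are all larger than a fixed positive power of $n$. By (2.5) and Lemma 4, agreement of all the indices forces $A_{k_j}\ge-\delta/2$ for all $j$, when $n$ is large.

Choose a smooth $\psi\ge0$ equal to $b$ on $(-\infty,-\delta]$ and to $0$ on $[-\delta/2,\infty)$. Lemma 5 gives
$$p_n\le\mathbb P(\Omega(K)^c)+2\,\mathbb Ef(A^*).$$
Let $\zeta_h=(\zeta(jh))_j$ be independent of $A^*$, and put $H(u)=\mathbb Ef(\sqrt u\,A^*+\sqrt{1-u}\,\zeta_h)$. Since $|\partial_i\partial_jf|\le Cf$, Gaussian integration by parts and Lemma 5 give
$$|H'(u)|\le CH(u)\sum_{i,j}|\Sigma_{ij}-r((i-j)h)|=o(\log n)\,H(u).$$
Hence $\mathbb Ef(A^*)\le n^{o(1)}\mathbb Ef(\zeta_h)\le n^{o(1)}e^{-(\theta-\eta)T}$. Letting $\epsilon,\eta\to0$ proves (iii). ∎

### 3.3. The critical regime

Here $G(y)/y^2$ is bounded above and below on $(0,1]$. The $s_k$ are bounded and tend to $s=g/\sqrt\kappa$. Put
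$$u_n=\sqrt{2r(0)\log\log n},$$
and fix a small $\eta>0$. We show that agreement essentially requires $S(1)/\sqrt{2n}$ to reach $su_n$, and that this is essentially enough.

*Upper bound.* Put $D=\log\log n$, $d=\lfloor(\log n)/(2D)\rfloor$ and $k_j=n^{1/4}e^{jD}$ for $1\le j\le d$. Bernstein's inequality gives
$$\mathbb P\big(S(1)>(1-2\eta)su_n\sqrt{2n}\big)\le(\log n)^{-(1-2\eta)^2\beta+o(1)}.$$
Outside this event and on $\Omega(n^{1/8})$, formula (2.5) and Lemma 4 show that agreement forces
$$\min_jA_{k_j}\ge-(1-\eta)u_n.\tag{3.2}$$

Apply Lemma 5 with $\psi(v)=\psi_0(v+(1-\eta)u_n)$. Here $\psi_0\ge0$ is smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. The event (3.2) then has probability at most $2\,\mathbb Ef(A^*)$.

Since $D\to\infty$, $\Sigma-r(0)I$ tends to zero in operator norm. We may thus write
$$A^*=\sqrt{(1-\eta)r(0)}\,\gamma+A'',$$
where $\gamma$ is standard Gaussian and $A''$ is an independent centered Gaussian vector with covariance at most $r(0)I$.

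With probability at least $1-e^{-d}$, we have $|A''|^2\le Cd$. In that case at least half of the coordinates of $A''$ are at most $\sqrt{2C}$. Given $A''$, the corresponding coordinates of $A^*$ are independent. Each falls below $-(1-\eta)u_n-1$ with probability at least $(\log n)^{-(1-\eta)+o(1)}$. Therefore
$$\mathbb Ef(A^*)\le e^{-d}+\exp\big(-(\log n)^{\eta+o(1)}\big),$$
which is smaller than every power of $\log n$. Letting $\eta\to0$ gives $p_n\le(\log n)^{-\beta+o(1)}$.

*Lower bound.* Fix $\epsilon>0$ and now put $K=(\log n)^\epsilon$. By Lemma 1, $\mathbb P(\Omega(K)^c)$ is smaller than every power of $\log n$. Set
$$U_k=s_kA_k=\frac k{\sqrt{2n}}\int_0^1S\omega_k\,dy,\qquad1\le k\le ng/K .$$
We work on $\Omega_0(K_1)$. Both $U_k$ and $k\,\partial_kU_k$ are linear in the signs. Since $|k\,\partial_k\omega_k|\le\omega_{k/2}$, their conditional standard deviations are at most
$$\frac{Ck}{\sqrt n}\int_0^1\sqrt{K_1\vee nG}\;e^{-kG/(2g)}dy\le C.\tag{3.3}$$

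By dominated convergence, the conditional variance of $U_k$ tends to $s^2r(0)$ as $k$ and $m_k$ tend to infinity. We can therefore choose $k_0$ such that, for large $n$ and $k_0\le k\le ng/K$, this variance is at most $(1+\eta)s^2r(0)$. We also require that on $\Omega(K)$, for $k\ge k_0$,
$$\chi_{k,n}\ge1-\eta/10,\qquad\lambda_k/k\le1+\eta/10 .$$

Consider the increasing event
$$F_1=\{U_k\ge-\sqrt{u_n}\text{ for }k\le k_0,\ \text{ and }\ U_k\ge-(1+2\eta)su_n\text{ for }k_0\le k\le ng/K\}.$$
We claim that $\mathbb P_{\mathcal G}(F_1)\to1$ uniformly on $\Omega_0(K_1)$. By (3.3), $\sup_{k\le k_0}|U_k|$ has bounded conditional mean, which settles the first condition.

For the second, use a grid of mesh $h$ in $\log k$. At each grid point, Hoeffding's inequality gives
$$\mathbb P_{\mathcal G}\big(U_k<-(1+\eta)su_n\big)\le(\log n)^{-1-\eta}.$$
The oscillation of $U$ over a cell is at most $\int|k\,\partial_kU_k|\,d\log k$. By (3.3) and the triangle inequality, this has subgaussian norm at most $Ch$. For a small fixed $h$, it exceeds $\eta su_n$ with probability at most $2(\log n)^{-2}$. There are $O(\log n)$ cells, so the claim follows.

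Next let $F_2=\{S(1)\ge(1+3\eta)su_n\sqrt{2n}\}$. Given $\mathcal G$, $S(1)$ is a sum of $V_n(1,1)\sim2n\tau^2$ fair signs. The moderate deviations of the binomial law give
$$\mathbb P_{\mathcal G}(F_2)=(\log n)^{-(1+3\eta)^2\beta+o(1)}.$$
By (2.4) and Lemma 3, the event $F=F_1\cap F_2\cap F^-(K^2)$ satisfies
$$\mathbb P(F)\ge(\log n)^{-(1+3\eta)^2\beta-2C_1\epsilon-o(1)}.$$

On $F\cap\Omega(K)$, Lemma 4 gives $s_k\bar A_k=U_k+o(1)$ for $k\le ng/K$. So (2.5) is positive for these $k$ when $n$ is large. For $k\ge ng/K$, we use (3.1). The bound $G\asymp y^2$ gives $R_n\le CK^{3/2}e^{-K/8}\sqrt n=o(\sqrt n)$, so the first term of (2.1) dominates. Letting $\epsilon,\eta\to0$ proves (ii). ∎

**Remark.** The uniform weak law of (i) fails in the other two regimes. In (ii), the probability of (3.2) tends to zero, so $\inf_k\sqrt n(J_{k,n}-J'_{k,n})\to-\infty$ in probability. In (iii), take $k=\sqrt n$ in (2.5). Then $s_k\to\infty$, while $\bar A_k$ has a nondegenerate normal limit.

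## 4. The Shorrocks–Thon-like case

The weights $(n-j+1)^k$, also mentioned in [12], rank the poor within the whole sample. Up to a nonrandom factor, the statistic is
$$I_{k,n}=\sum_{j\le Q}\Big(1-\frac{j-1}n\Big)^k(1-X_{j,n}).$$

**Theorem 3.** *Under (HN1), (HN2), (HT1) and (HT2), for every $a\in(0,\infty)$,*
$$\mathbb P(I_{k,n}\ge I'_{k,n}\text{ for all }k\ge1)=n^{-\theta(a,\Lambda)+o(1)}.$$

*Proof.* Take $w_k(j)=(1-(j-1)/n)^k$ and $\omega_k=(1-G)^k$, and keep $z_k$ and $m_k$. Then $I_{k,n}-I'_{k,n}=\int_0^1S\bar w_k\,dy$, with no headcount term.

Lemmas 4 and 5 hold with the same proofs, up to constants. Now $\omega_k(z_kx)\to e^{-gx^a}$, so the limit process is a constant multiple of $\zeta(t+\log g)$. It has the same exponent as $\zeta$. Agreement gives $\bar A_k\ge0$ directly, so the upper bound of Section 3.2 applies for every $a$.

In the lower bound, only the range $k\ge ng/K$ needs a new argument. Work on $\Omega(K)\cap F^-(K^2)$, with $K=n^\epsilon$. On the interval $\{K\le nG\le2K\}$, we have $S\ge1$ and $N_+\le4K$. By (HT1), its length is at least $n^{-C}$. Wherever $S<0$, we have $N_-\ge K^2/2$.

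For $j'\ge j$ we have $w_k(j')\le w_k(j)e^{-k(j'-j)/n}$. So wherever $S<0$, the weight $\bar w_k$ is at most $e^{-gK/4}$ times its minimum on that interval. Since $|S|\le n$, the integral is positive for large $n$. ∎

## 5. Computation of the exponents

**Proposition.** *Put $\nu=1+2/a$. Then*
$$r(t)=\frac{\Gamma(\nu)}{a^2}\int_1^\infty(1-\Lambda(1,v))\,v^{1/a-1}\Big\{(e^{t/2}+ve^{-t/2})^{-\nu}+(e^{-t/2}+ve^{t/2})^{-\nu}\Big\}dv.\tag{5.1}$$
*We have $0<\theta(a,\Lambda)\le3\nu/16$. Moreover $\theta(1,0)=3/16$, and $\theta(a,0)\le3/16$ for $a>1$.*

Taking $a=2$ and $t=0$ in (5.1) gives the formula for $\beta$.

*Proof.* We use one exact value: the stationary Gaussian process with correlation $\operatorname{sech}(t/2)$ has persistence exponent $3/16$. It was found by Poplavskyi and Schehr [13] and proved by FitzGerald, Tribe and Zaboronski [7, Section 3.1]. The latter show that a power series with independent standard Gaussian coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to $C\epsilon^{3/8}$. The substitution $x=\tanh(t/2)$ gives the form we use.

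A change of variables gives
$$\zeta(t)=\frac{e^{\nu t/2}}a\int_0^\infty\mathbb W(u)\,u^{1/a-1}e^{-e^tu}du.\tag{5.2}$$
For $v\ge1$ we have $\mathbb E\,\mathbb W(u)\mathbb W(vu)=u(1-\Lambda(1,v))$. Computing $\mathbb E\,\zeta(t/2)\zeta(-t/2)$ and integrating in $u$ yields (5.1).

By convexity, the braces in (5.1) are at least $2((1+v)\cosh(t/2))^{-\nu}$. Hence
$$r(t)/r(0)\ge\operatorname{sech}^\nu(t/2)\ge\operatorname{sech}(\nu t/2),$$
and Slepian's inequality gives $\theta\le3\nu/16$.

For positivity, choose a spacing $D$ so large that the covariance matrix of $(\zeta(jD))_{j\le d}$ lies between $\frac34r(0)I$ and $\frac54r(0)I$ for every $d$. Comparing densities, all $d$ values are positive with probability at most $(5/3)^{d/2}2^{-d}$. So $\theta>0$.

Now let $\Lambda=0$, and write $\zeta_1$ for the process with $a=1$. By (5.1), its covariance is $\frac12\operatorname{sech}(t/2)$, so $\theta(1,0)=3/16$. For $a>1$, insert $u^{1/a-1}=C\int_0^\infty e^{-\rho u}\rho^{-1/a}d\rho$ in (5.2). This gives
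$$\zeta(t)=C'\int_0^\infty\rho^{-1/a}(1+\rho)^{-3/2}\,\zeta_1(t+\log(1+\rho))\,d\rho.$$
Thus $r(t)=\int\operatorname{sech}(t/2+y)\,\mu(dy)$ for a finite symmetric positive measure $\mu$. We have
$$\frac{\operatorname{sech}(x+y)+\operatorname{sech}(x-y)}2=\frac{\cosh x\cosh y}{\cosh^2x+\sinh^2y}\ge\operatorname{sech}x\,\operatorname{sech}y .$$
So $r(t)\ge r(0)\operatorname{sech}(t/2)$, and Slepian's inequality concludes the proof. ∎

## 6. Conclusion

Agreement of all the Kakwani indices is weak evidence of a change in poverty. In each regime of Theorem 2, it occurs by chance with probability at least $n^{-3/8}$ for large $n$. When $a<2$, that probability does not even tend to zero. The cause is the headcount in the normalization: for $a=1$ and independent surveys, the Kakwani probability has a positive limit, while the Shorrocks probability is $n^{-3/16+o(1)}$.

We have not treated lognormal tails, non-exchangeable panels, or general slowly varying corrections at $a=2$. For $a>2$, we have identified and bounded $\theta(a,\Lambda)$ but have no closed form for it.

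## 7. Appendix

**Proof of Lemma 1.** For $m=2^jK$, consider the region $\{y\le1:nG(y)\le2m\}$. Take as a grid its right endpoint and the points where $nG$ is an integer. At grid points, each of the three counts is binomial with mean at most $4m$. By Bernstein's inequality, it deviates from its mean by more than $\phi(m)/20$ with probability at most $2e^{-c\log^2m}$. There are $O(m^2)$ such counts.

Between grid points, $N$ and $N'$ are monotone. When one argument of $V_n$ moves, $V_n$ changes by at most the increment of $N+N'$. Similarly, $2nV$ changes by at most the increment of $2nG$. So, for large $K$, the bound $\phi(m)$ holds throughout the region. It remains to sum over $j\ge0$. ∎

**Proof of Lemma 2.** We treat the second statement; the first is the same argument on a bounded interval. On $\Omega_0(m)$, (HT1) and (HT2) give
$$\frac{V_n(zx,zx')}{2m}\to(x\wedge x')^a-\Lambda(x^a,x'^a).$$
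The summands are at most $(2m)^{-1/2}$, so the finite-dimensional laws converge.

Write $S(y)=\sum\varepsilon_i1\{\underline X_i\le y\}-\sum\varepsilon_i1\{\overline X_i\le y\}$. Each sum is a simple random walk run with a clock whose increments are at most those of $N+N'$. Also $(N+N')(zx)/(2m)\to x^a$ locally uniformly. Donsker's theorem therefore gives asymptotic equicontinuity on bounded intervals.

Finally, Doob's inequality and (2.6) give $\mathbb E_{\mathcal G}\sup_{x\le2^j}|S(zx)|\le C2^{aj}\sqrt m$. Large $x$ is thus negligible in the stated norm. ∎

**Proof of Lemma 3.** We first show that there are $c_0>0$ and an arbitrarily large $K_1$ such that, on $\Omega_0(K_1)$,
$$\mathbb P_{\mathcal G}\big(S\ge\sqrt{nG}\text{ on }[z/2,z]\big)\ge c_0\quad\text{whenever }z\le1,\ nG(z)\ge K_1.$$
Otherwise this probability tends to zero along a sequence to which Lemma 2 applies. Passing to a subsequence, we may assume $z\to z_0\in[0,1]$. The lower limit of the probability is then at least
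$$\mathbb P\Big(\min_{1/2\le x\le1}\mathbb W(x^a)>1\Big)\ \text{ if }z_0=0,\qquad\mathbb P\Big(\min_{[z_0/3,1]}\mathbb B>1\Big)\ \text{ if }z_0>0 .$$
On these intervals, both processes have nonnegative covariance and positive variance, by (HT2) and (HN2). Integrating the covariance in one variable gives a strictly positive Cameron–Martin function. Both probabilities are therefore positive, a contradiction.

By (2.6), each of the regions $\{K_1\le nG\le K\}$ and $\{g/K\le G\le g\}$ is covered by $O(\log K)$ such intervals. At most $3K_1$ households have $nG(\underline X_i)\le K_1$. If all their signs are positive, then $S\ge0$ where $nG\le K_1$, and this has probability at least $2^{-3K_1}$. Now apply (2.4). ∎

**Proof of Lemma 4.** The first bound follows from $\bar w_k\le e^{-kN_-/Q}$, $N_-\ge nG/2$ and $Q\le2ng$.

For the second, put $m=m_k$ and $y=z_kx$. By (2.6),
$$\phi(K\vee nG(y))\le C\phi(m)(1+x)^{2a}.$$
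This bounds $|S(y)|$ up to a constant. Since $\phi(v)/v$ decreases, every $j$ entering $\bar w_k(y)$ satisfies
$$\Big|\frac{j-1}Q-\frac{G(y)}g\Big|\le\frac{C\phi(K\vee nG(y))}n .$$
For $x\ge1$, both $(j-1)/Q$ and $G(y)/g$ are at least $cx^{a/2}/k$. The mean value theorem and $k/n=g/m$ give, for all $x$,
$$|\bar w_k(y)-\omega_k(y)|\le C\,\frac{\phi(m)}m\,(1+x)^{2a}e^{-cx^{a/2}}.$$
Integrating in $x$ yields $|\bar A_k-A_k|\le C\phi(m)^2m^{-3/2}\le Cm^{-1/3}$. ∎

**Proof of Lemma 5.** We have
$$\Sigma_{ij}=\frac{\sqrt{k_ik_j}}g\iint V(z_{k_i}x,z_{k_j}x')\,\omega_{k_i}(z_{k_i}x)\,\omega_{k_j}(z_{k_j}x')\,dx\,dx'.$$
The bound on $\Sigma_{ij}$ follows from $V(y,y')\le G(y')$ and (2.6). For bounded $k_j/k_i$, the limit follows by dominated convergence. For large $k_j/k_i$, both $\Sigma_{ij}$ and $r$ are small.

The vector $A$ is a sum of $n$ independent copies of a centered vector $\xi$. Its coordinates are at most $Cn^{-\epsilon/2}$ in absolute value and have variances at most $C/n$. Let $\xi^*$ be centered Gaussian with the same covariance.

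The third derivatives of $f$ are at most $Cf$ in absolute value, and $|\log f(v+x)-\log f(v)|\le C|x|_1$. Taylor's formula gives, for every $v$,
$$|\mathbb Ef(v+\xi)-\mathbb Ef(v+\xi^*)|\le Cf(v)\,\mathbb E\big[|\xi|_1^3e^{C|\xi|_1}+|\xi^*|_1^3e^{C|\xi^*|_1}\big]\le Cf(v)\,d^3n^{-1-\epsilon/2}.$$
Also $\mathbb Ef(v+\xi^*)\ge f(v)/2$ for large $n$. Following Lindeberg, replace the summands one at a time. Each replacement changes the expectation by a factor $1+o(1/n)$. ∎

**Proof of Lemma 6.** Call an interval $[i,i+1]$, $0\le i<T$, *bad* if $\min\zeta\le-2\delta$ on it.

*Choice of $\delta$.* The function $t\mapsto\int_0^Tr(t-v)\,dv$ is bounded below on $[0,T]$, uniformly in $T\ge1$. Its squared Cameron–Martin norm is at most $CT$. The Cameron–Martin formula and Hölder's inequality give, for $q>1$,
$$\mathbb P(\text{no bad interval})\le\mathbb P\Big(\min_{[0,T]}\zeta>0\Big)^{1/q}\exp\Big(\frac{C\delta^2T}{q-1}\Big).$$
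For $q$ close to $1$ and then $\delta$ small, this is at most $e^{-(\theta-\eta/4)T}$.

*Few bad intervals.* Put $q_1=\mathbb P(\min_{[0,1]}\zeta>0)>0$. For any set $B$ of intervals, Slepian's inequality gives
$$\mathbb P(\text{no bad interval outside }B)\,q_1^{|B|}\le\mathbb P(\text{no bad interval}).$$
Sum over the sets $B$ of size $\lfloor2\rho T\rfloor$. For a small fixed $\rho>0$, the probability of having at most $2\rho T$ bad intervals is then at most $e^{-(\theta-\eta/2)T}$.

*Choice of $h$.* Let $1/h$ be an integer. Let $O_i$ be the supremum of $|\zeta(t)-\zeta(t')|$ over $t,t'\in[i,i+1]$ with $|t-t'|\le h$. Below, $o_h(1)$ tends to zero with $h$, uniformly in $T$.

The sum $\sum_iO_i$ is a supremum of centered Gaussian variables. Its mean is $T\,o_h(1)$, by continuity of $\zeta$. Each of these variables has variance at most
$$T\sum_{l\in\mathbb Z}\min\big(o_h(1),Ce^{-|l|/2}\big)=T\,o_h(1).$$
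By Gaussian concentration, $\mathbb P(\sum_iO_i>\rho\delta T)\le e^{-\theta T}$ for small $h$.

Suppose that there are more than $2\rho T$ bad intervals and that $\sum_iO_i\le\rho\delta T$. Then at least $\rho T$ bad intervals have $O_i<\delta$. Each of them contains a grid point in $[i,i+1)$ where $\zeta\le-\delta$. With $b=\theta/\rho$, the expectation in the lemma is therefore at most
$$e^{-(\theta-\eta/2)T}+2e^{-\theta T},$$
which is at most $e^{-(\theta-\eta)T}$ for large $T$. ∎
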